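# PRESCRIBING OPTIMAL PORTFOLIOS AND VALUE FUNCTIONS UNDER SHORT-SELLING PROHIBITION

Claude

*Autonomous unpublished manuscript*

Investors who may not sell stocks short maximize expected utility of terminal wealth in a complete Brownian market with bounded random coefficients. We fix the utility functions, let the market vary, and ask which behavior can be optimal. Take finitely many smooth utility functions, all bounded below or all bounded above, each with a compact interval of initial wealths. Every smooth assignment of nonnegative portfolios to these investors is exactly optimal in some market, up to a positive stopping time, if and only if no two of them have the same preferences over returns. For power utilities whose risk aversion ranges over a compact interval not containing 1, the initial portfolio weights can be any nonnegative $C^3$ function of risk aversion. Finally, an increasing $C^3$ function is a value function near a point, up to an affine transformation, whenever its relative risk aversion there lies strictly between the infimum and the supremum of that of the utility function. These bounds cannot be exceeded.

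**1. Introduction.** This paper concerns investors who trade a bond and $d$ stocks, may hold only nonnegative amounts of the stocks, and maximize $EU(X(T))$, the expected utility of terminal wealth. Suppose that their utility functions are known and the law of the market coefficients is not. We ask what can still be said about two objects:

1. the optimal portfolio, as a function of the investor's wealth and preferences;
2. the value function $V$, which describes the investor's attitude toward risks resolved at time zero.

The markets are those of Xu and Shreve (1992a). They are complete, and their coefficients are bounded but otherwise arbitrary adapted processes. Xu and Shreve characterized the optimal portfolio $\pi$ by means of a nonnegative dual process $\tilde\pi$, tied to it by the complementary slackness condition $\pi^\top\tilde\pi=0$. He and Pearson (1991) took a related route. Existence and duality have since been established in great generality; see Cvitanić and Karatzas (1992), Kramkov and Schachermayer (1999) and Larsen and Žitković (2013).

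Much less is known about what the solution looks like. With constant coefficients all investors hold the same fund of stocks [Xu and Shreve (1992b)]. With deterministic coefficients and no constraint, holdings obey the classical rules of monotonicity in wealth and risk aversion [Borell (2007), Xia (2011)]. He and Huang (1994) fixed a Markovian market, let the utility function vary, and found a differential equation which optimal policies must satisfy. On the other hand, particular monotonicity rules fail in one-period models with several assets [Hart (1975)], and random coefficients bring in hedging demands [Merton (1973)]. As for $V$, Kramkov and Sîrbu (2006) proved that, with continuous prices and no constraint, it inherits two derivatives and positive finite bounds on relative risk aversion. Mostovyi, Sîrbu and Zariphopoulou (2020) asked which further properties pass from $U$ to $V$. They proved analyticity for a special class of models and utilities, and gave a model with jumps in which $V''$ fails to exist.

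Without the constraint, the markets considered here can leave very little freedom. If the inverse of $U'$ is $y^{-2}+y^{-3}$, the martingale method of Karatzas, Lehoczky and Shreve (1987) and Cox and Huang (1989) gives

$$x=c_1y^{-2}+c_2y^{-3},\qquad \pi=y^{-2}\pi^{(1)}+y^{-3}\pi^{(2)},\qquad y=V'(x), \tag{1.1}$$

where $c_1,c_2,\pi^{(1)},\pi^{(2)}$ do not depend on the initial wealth $x$. Whatever the coefficients, $V'$ belongs to a two-parameter family.

We show that the short-selling prohibition removes every restriction of this kind. Consider finitely many smooth utility functions, all bounded below or all bounded above, each with a compact interval of initial wealths. One restriction is obvious: two investors who rank random returns in the same way hold the same portfolio weights. Theorem 5.1 states that if there is no such pair, then the possible functions $V'$ fill an open ball in $C^2$. Moreover, any smooth nonnegative feedback rules for $\pi$ and $\tilde\pi$ which satisfy complementary slackness are optimal up to a positive stopping time. This holds exactly, for all the investors at once, in a market which agrees up to that time with any given one. The condition holds for the utility function in (1.1) on every interval. Theorem 5.2 is the corresponding result for power utilities with risk aversion in a compact interval not containing 1.

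Theorem 6.2 describes the value function locally. Among $C^3$ germs, taken up to affine transformations, the only restriction is that relative risk aversion stay between the infimum and the supremum of that of $U$. Only the two cases of equality are left undecided. Thus, if $U$ is not a power function, neither prudence nor decreasing absolute risk aversion need pass to $V$.

These results are analogues of the theorems of Sonnenschein (1972), Mantel (1974) and Debreu (1974) on excess demand, and of Boldrin and Montrucchio (1986) on optimal growth. In those theorems the preferences are constructed to fit the behavior. Here the preferences are given. We know of no earlier result of this type for the investment problem. We do not treat intermediate consumption, our markets have random interest rates, and the stopping time depends on the prescribed rules and may be short.

The method is to build markets out of three kinds of trading periods, each solved exactly by a complementary pair $(\pi,\tilde\pi)$. In one of them the constraint binds for some investors and not for others, which puts a kink into $V'$. We superpose such kinks by solving a Volterra equation. The periods resemble the elements of the monotone networks of Minty (1960), with the constraint as a diode. Lemma 4.4 adapts the ridge function argument of neural network approximation [see Pinkus (1999)]. The last step of Theorem 5.1 uses an idea of El Karoui and Mrad (2010, 2013), who obtain a *random* utility function with a given optimal portfolio by composing the dual flow with the inverse of the wealth flow. Our task is to produce that random utility from a given deterministic one.

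Section 2 fixes the model and Section 3 introduces the three kinds of periods. Section 4 shows that they generate an open set of marginal value functions. Portfolios are treated in Section 5, and the local form of $V$ in Section 6.

**2. Formulation of the problem.** This section describes the markets and the investors, and records the optimality criterion used throughout.

2.1. *Markets.* Fix $T>0$ and $d\ge1$. Let $w$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\mathcal F(t)\}$. A *market* consists of bounded, progressively measurable processes $r$, $b$, $\sigma$ (the interest rate, the mean rates of return and the $d\times d$ volatility matrix), with $\sigma\sigma^\top$ uniformly positive definite. Put $\theta\triangleq\sigma^{-1}(b-r\mathbf 1)$. We shall specify markets through $r$, $\theta$ and $\sigma$.

Portfolios $\pi$ and dual controls $\tilde\pi$ are progressively measurable processes with values in $[0,\infty)^d$ and almost surely square-integrable paths. They generate the *wealth* $X$ and the *deflator* $Y$ by

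$$dX=rX\,dt+\pi^\top\sigma(\theta\,dt+dw),\qquad X(0)=x>0, \tag{2.1}$$

$$dY=-Y\left[r\,dt+(\theta+\sigma^{-1}\tilde\pi)^\top dw\right],\qquad Y(0)=y>0. \tag{2.2}$$

A portfolio is *admissible* if $X\ge0$. Borrowing from the bond is allowed.

2.2. *Utility functions.*

DEFINITION 2.1. A *utility function* is a function $U\in C^\infty(0,\infty)$ which is bounded below or bounded above and satisfies $U'>0$, $U''<0$, $U'(0+)=\infty$, $U'(\infty)=0$ and $U(x)\le k(1+x^\rho)$ for some $k>0$, $0<\rho<1$. We set $U(0)\triangleq U(0+)$. Its *relative risk aversion* is $R(x)\triangleq-xU''(x)/U'(x)$. We call $U$ a *power function* if $R$ is constant.

This class contains the smooth utility functions of Xu and Shreve (1992a), as well as $x^{1-\gamma}/(1-\gamma)$ for all positive $\gamma\ne1$. Since $xU'(x)\le2[U(x)-U(x/2)]$,

$$xU'(x)\to0\quad\begin{cases}\text{as }x\downarrow0,&\text{if }U\text{ is bounded below},\\ \text{as }x\to\infty,&\text{if }U\text{ is bounded above}.\end{cases} \tag{2.3}$$

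The *value function* $V(x)$ is the supremum of $EU(X(T))$ over admissible portfolios. It is concave. It is finite, because one may hold the bond and because $EX(T)^\rho$ is bounded by Hölder's inequality, as in Proposition 2.5 of Xu and Shreve (1992a).

There is at most one optimal portfolio, up to $dt\times dP$-null sets. Indeed, two optimal wealth processes $X_1,X_2$ have the same terminal value by strict concavity. If $X_1(t)>X_2(t)$ with positive probability, one improves on $X_1$ by changing to the second portfolio on that event and keeping the surplus in the bond. Hence $X_1=X_2$, and the portfolios agree.

2.3. *Populations.* We consider several *types* $i$, each with a utility function $U_i$. The set of types is finite, except in Section 5.2, where it is a compact interval. An *investor* is a pair $(i,x)$ with $x>0$, and a *population* is a compact set $K$ of investors.

The type will be suppressed. Thus $x$ stands for an investor, $U'(x)$ and $V'(x)$ refer to that investor's type, and $x+h$ and $\lambda x$ are investors of the same type. A prime denotes differentiation in wealth. A population $K'$ *surrounds* $K$ if there is $h_0>0$ such that $x+h\in K'$ whenever $x\in K$ and $|h|\le h_0$.

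DEFINITION 2.2. A population is *regular* if there are finitely many types, the wealths of each type form a nondegenerate compact interval, and the utility functions are all bounded below or all bounded above. Investors $(i,x)$ and $(j,\bar x)$ are *equivalent* if the functions $\lambda\mapsto U_i(\lambda x)$ and $\lambda\mapsto U_j(\lambda\bar x)$ on $(0,\infty)$ are increasing affine transformations of one another.

For regular $K$, the spaces $C^j(K)$ are defined interval by interval. Equivalence means that $R_i(\lambda x)=R_j(\lambda\bar x)$ for all $\lambda$. Two distinct investors of the same type can therefore be equivalent only if $R$ is a periodic function of $\log x$.

2.4. *Certificates of optimality.*

DEFINITION 2.3. A *certificate* for an investor $x$ and a number $y>0$ is a pair $(\pi,\tilde\pi)$ such that the solutions of (2.1) and (2.2) are bounded above and away from zero, and

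$$\pi^\top\tilde\pi=0,\qquad Y(T)=U'(X(T)). \tag{2.4}$$

The next lemma is the weak duality argument of Xu and Shreve (1992a), Theorem 4.1. Their dual problem is to minimize $E\tilde U(Y(T))$ over $\tilde\pi\in L^2(dt\times dP)$, where $\tilde U(y)\triangleq\sup_{x>0}[U(x)-xy]$.

LEMMA 2.4. *If $(\pi,\tilde\pi)$ is a certificate for $(x,y)$, then $\pi$ is optimal, $\tilde\pi$ solves the dual problem, and $y$ is a supergradient of $V$ at $x$. If $F$ is continuous on an interval and every $(x,F(x))$ has a certificate in the same market, then $V'=F$ in the interior of the interval.*

PROOF. By Itô's rule, the product of any wealth process and any deflator has drift $-Y\pi^\top\tilde\pi\le0$. So the product is a supermartingale when the portfolio is admissible, and it is a bounded martingale for the certificate. For an admissible $X_1$ starting at $x_1$, concavity gives

$$EU(X_1(T))-EU(X(T))\le E\left[Y(T)(X_1(T)-X(T))\right]\le y(x_1-x).$$

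This proves the assertions about $\pi$ and $y$. For any deflator $Y_1$ starting at $y$, we have $E\tilde U(Y_1(T))\ge EU(X(T))-xy=E\tilde U(Y(T))$. Also $\tilde\pi\in L^2$, because $Y\exp(\int r\,dt)$ is a martingale bounded above and away from zero. Finally, a concave function with a continuous selection of supergradients is differentiable. □

**3. Operations on markets.** We now construct markets in which $V'$ can be computed exactly. All of them have one stock and $\sigma\equiv1$. Such a market is regarded as one with $d$ stocks by taking $\sigma$ to be the identity and setting the remaining components of $\theta$, $\pi$ and $\tilde\pi$ to zero. Certificates remain certificates.

3.1. *Attainable families.*

DEFINITION 3.1. Let $\{F_\alpha\}$ be a family of positive functions on a population $K$, indexed by a separable metric space. The family is *attainable on $K$* if, for every horizon, there are markets $\mathcal M_\alpha$ and certificates in $\mathcal M_\alpha$ for all $(x,F_\alpha(x))$, $x\in K$, such that:

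(i) $r$, $\theta$, $\log X$ and $\log Y$ are bounded uniformly in $\alpha$ and $x$;

(ii) $r$ and $\theta$ are nonanticipative Borel functions of $(\alpha,t,w)$, and $\pi,\tilde\pi,X,Y$ are nonanticipative Borel functions of $(\alpha,x,t,w)$.

By (i), an attainable family is bounded above and away from zero. Condition (ii) permits concatenation. Suppose that a market and complementary controls have been defined on $[0,t_1]$, with $\log X$ and $\log Y$ bounded, and that

$$X(t_1)\in K,\qquad Y(t_1)=F_\alpha(X(t_1)), \tag{3.1}$$

where $\alpha$ is $\mathcal F(t_1)$-measurable and is the same for all investors. After $t_1$ use $\mathcal M_\alpha$, driven by $w(t_1+\cdot)-w(t_1)$, and its certificate for the investor $X(t_1)$. Conditioning on $\mathcal F(t_1)$ shows that the result is a certificate on $[0,T]$. We always take $t_1=T/2$.

The first kind of period only pays interest. Define

$$D_\lambda(x)\triangleq\lambda U'(\lambda x)-U'(x). \tag{3.2}$$

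LEMMA 3.2. *For every compact interval $\Lambda\subset(0,\infty)$, the family $U'+D_\lambda$, $\lambda\in\Lambda$, is attainable on every population.*

PROOF. Take $r=T^{-1}\log\lambda$ and $\theta=\pi=\tilde\pi=0$. Then $X(T)=\lambda x$ and $Y(T)=y/\lambda$. □

3.2. *Mixing.* In the second kind of period, the future market is drawn at random while the stock is so unattractive that nobody buys it. The prohibition prevents any hedging of the draw, and marginal values are averaged.

MIXING LEMMA 3.3. *Let $F_0$ be a function on $K$ and let $J_1,\dots,J_n$ be nondegenerate compact intervals. For each $l$, let $G_l(u)$, $u\in J_l$, be functions on $K$ which are Lipschitz in $u$ for the supremum norm, with $G_l(u_l)=0$ for some $u_l\in J_l$. Assume that the families $F_0+G_l(u)$ are attainable on $K$. Then, for every $c>0$, so is the family*

$$F_0+\sum_{l=1}^n\int_{J_l}G_l(u)m_l(u)\,du, \tag{3.3}$$

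*indexed by the functions $m_l\in C(J_l)$ with $m_l\ge c$ and $\sum_l\int m_l\,du\le1$.*

PROOF. Tour the intervals in turn at unit speed, going in $J_l$ from $u_l$ to the right end, then to the left end, and back to $u_l$. Let $(l(s),u(s))$ be the position at time $s\in[0,S]$, and put $H(s)\triangleq F_0+G_{l(s)}(u(s))$. Then $H$ is Lipschitz, with constant $k$ say, and $H(0)=F_0$.

Let $\mu$ be the probability measure on $[0,S]$ which has density $\frac12m_{l(s)}(u(s))$ and the rest of its mass at $0$. The tour covers each interval twice, so $\int H\,d\mu$ is the function (3.3). The quantile function $Q$ of $\mu$ is Lipschitz with constant $2/c$, and it is jointly Borel in $m$ and its argument. With $\Phi$ the standard normal distribution function, define for $x\in K$

$$g(\xi)\triangleq H\bigl(Q(\Phi(\xi/\sqrt{t_1}))\bigr)(x),\qquad g_t(\xi)\triangleq Eg(\xi+w(t_1-t)).$$

For $t<t_1$ we have $|\partial_\xi g_t|\le\kappa g_t$, where

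$$\kappa\triangleq\frac{2k}{c\sqrt{2\pi t_1}\,\inf H} \tag{3.4}$$

does not depend on $m$ or $x$. On $[0,t_1)$ take

$$r=0,\qquad\theta=-\kappa,\qquad\pi=0,\qquad\tilde\pi(t)=\kappa-\frac{\partial_\xi g_t}{g_t}(w(t))\ge0.$$

Then $X\equiv x$ and $Y(t)=g_t(w(t))$ solve (2.1) and (2.2). Moreover $Y(0)=\int H(s)(x)\,\mu(ds)$, and $Y(t_1)=H(s^*)(x)$ with $s^*=Q(\Phi(w(t_1)/\sqrt{t_1}))$. This is (3.1), and we continue with the market of $H(s^*)$. Conditions (i) and (ii) are evident from the formulas. □

3.3. *Switching.* In the third kind of period, the sign of a Brownian increment selects one of two future markets. Buying the stock moves wealth from the second to the first. A transfer in the other direction would require a short sale.

SWITCHING LEMMA 3.4. *Let $\{f_\alpha\}$ and $\{g_\alpha\}$ be attainable on $K'$. Let $h=h(\alpha,x)\ge0$, $x\in K$, be a Borel function such that $x\pm h\in K'$ and*

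$$f_\alpha(x+h)\le g_\alpha(x-h),\qquad\text{with equality if }h>0. \tag{3.5}$$

*Then the family $x\mapsto\frac12[f_\alpha(x+h)+g_\alpha(x-h)]$ is attainable on $K$.*

PROOF. On $[0,t_1)$ take $r=\theta=0$. The bounded martingale $M(t)\triangleq2\Phi(w(t)/\sqrt{t_1-t})-1$ starts at $0$, ends at $\operatorname{sgn}w(t_1)$, and satisfies $dM=\nu\,dw$ with $\nu>0$. Put

$$y\triangleq\tfrac12[g_\alpha(x-h)+f_\alpha(x+h)],\qquad k\triangleq\tfrac12[g_\alpha(x-h)-f_\alpha(x+h)].$$

By (3.5), $k\ge0$ and $hk=0$. Hence $X=x+hM$ and $Y=y-kM$ solve (2.1) and (2.2) with the complementary controls $\pi=h\nu$ and $\tilde\pi=k\nu/Y$. At time $t_1$, the pair $(X,Y)$ equals $(x+h,f_\alpha(x+h))$ if $w(t_1)>0$, and $(x-h,g_\alpha(x-h))$ otherwise. Before that it lies on the segment joining these points. Continue with the market of $f_\alpha$ in the first case and that of $g_\alpha$ in the second. □

**4. An open set of marginal value functions.** In this section we apply the three operations repeatedly, passing from finite-dimensional attainable families to a ball in $C^2$. All populations are regular.

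4.1. *Cells.*

DEFINITION 4.1. A *cell* on $K$ is a pair $(F_0,\mathcal E)$, where $F_0\in C^\infty(K)$, $F_0'<0$, and $\mathcal E$ is a finite-dimensional subspace of $C^\infty(K)$, such that the family $F_0+\Delta$, for $\Delta$ near $0$ in $\mathcal E$, is attainable on $K$. The cell is *monotone* if $\mathcal E$ is spanned by $\Delta_0$ and $\Delta_0z$, where $\Delta_0>0$ and $z:K\to\mathbb R$ is one-to-one with $z'>0$.

Switching between $F_0+\varepsilon\Delta$ and $F_0-\varepsilon\Delta$ changes $F_0$ only where $\Delta>0$.

LEMMA 4.2. *Let $(F_0,\mathcal E)$ be a cell on a population surrounding $K$, let $\mathcal B$ be a closed ball in $\mathcal E$, and put $a\triangleq-1/F_0'$. There are $\varepsilon_0>0$ and a smooth function $e$ on $[0,\varepsilon_0]\times\mathcal B\times K$ with*

$$e(0,\Delta,\cdot)=a\Delta'+\tfrac12a'\Delta \tag{4.1}$$

*such that, for $0<\varepsilon\le\varepsilon_0$, the family $F_0+N_\varepsilon(\Delta)$, $\Delta\in\mathcal B$, is attainable on $K$, where*

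$$N_\varepsilon(\Delta)\triangleq\varepsilon^2\Delta^+e(\varepsilon,\Delta,\cdot). \tag{4.2}$$

PROOF. Let $f=F_0+\varepsilon\Delta$ and $g=F_0-\varepsilon\Delta$. For bounded $\eta$ and small $\varepsilon$, Taylor's formula gives

$$\begin{aligned}\tfrac12[f(x+\varepsilon\eta)-g(x-\varepsilon\eta)]&=\varepsilon[\Delta(x)-\eta P_1],\\ \tfrac12[f(x+\varepsilon\eta)+g(x-\varepsilon\eta)]&=F_0(x)+\varepsilon^2\eta P_2,\end{aligned}$$

where $P_1,P_2$ are smooth in $(\varepsilon,\Delta,x,\eta)$. At $\varepsilon=0$ we have $P_1=1/a$ and $P_2=\Delta'+\frac12\eta F_0''$.

By the implicit function theorem and compactness, for small $\varepsilon$ the equation $\Delta(x)=\eta P_1$ has a smooth solution $\hat\eta(\varepsilon,\Delta,x)$ which equals $a\Delta$ at $\varepsilon=0$. Since $P_1>0$, it has the sign of $\Delta(x)$. Therefore $h=\varepsilon\hat\eta^+$ satisfies (3.5). Lemma 3.4 yields (4.2) with $e=P_2/P_1$ evaluated at $\hat\eta$. Formula (4.1) follows from $a'=a^2F_0''$. □

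Our first cells come from the interest rate. Let $\mathcal D$ be the space of functions $\int D_\lambda m(\lambda)\,d\lambda$, where $m$ is continuous with compact support in $(0,\infty)$.

LEMMA 4.3. (i) *Let $\mathcal E$ be spanned by finitely many elements of $\mathcal D$ whose densities are supported in a compact interval $\Lambda\ni1$. Let $m_0\in C(\Lambda)$ be positive with $\int m_0\,d\lambda<1$, and put $F_0\triangleq U'+\int_\Lambda D_\lambda m_0\,d\lambda$. Then $(F_0,\mathcal E)$ is a cell on every $K$.*

(ii) *Given $K$, there is $\Delta_0\in\mathcal D$ which is positive on $K$.*

(iii) *If $x,\bar x\in K$ are not equivalent, some ratio $\Delta/\Delta_0$, $\Delta\in\mathcal D$, takes different values at $x$ and $\bar x$.*

(iv) *If the utility function of $x\in K$ is not a power function, some such ratio has a nonzero derivative at $x$.*

PROOF. The function $F_0$ is an average of the functions $\lambda U'(\lambda x)$, so it is smooth and $F_0'<0$. Since $D_1=0$, Lemmas 3.2 and 3.3 apply to densities near $m_0$ and give (i).

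By (2.3), $D_\lambda\to-U'$ uniformly on $K$ as $\lambda$ tends to one of the two ends of $(0,\infty)$. This gives (ii).

If the conclusion of (iii) fails, there is $k>0$ with $D_\lambda(x)=kD_\lambda(\bar x)$ for all $\lambda$. Passing to the limit gives $U'(x)=kU'(\bar x)$, and hence $U'(\lambda x)=kU'(\lambda\bar x)$ for all $\lambda$. The investors are then equivalent.

If the conclusion of (iv) fails, then $D_\lambda'(x)=kD_\lambda(x)$ for some $k$ and all $\lambda$. The function $j(s)\triangleq e^sU'(e^sx)$ then satisfies $dj/ds=(1+kx)j+k_1$ for a constant $k_1$. As $j$ tends to zero at one end of the line, $k_1=0$. Thus $j$ is an exponential and $U$ is a power function. □

4.2. *Construction of a monotone cell.* An element of $\mathcal D$ may change sign many times, so that one switch creates several kinks. A first layer of switches removes this difficulty.

LEMMA 4.4. *If no two distinct members of $K$ are equivalent, there is a monotone cell on a population surrounding $K$.*

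PROOF. No type has a power utility function, for otherwise all its members would be equivalent. Take $\Delta_0$ from Lemma 4.3(ii). By (iv) and compactness, finitely many ratios $\Delta/\Delta_0$ form an immersion of $K$. An immersion separates distinct points which are sufficiently close. By (iii) and compactness, finitely many further ratios separate all remaining pairs. We obtain an embedding $\varphi=(\varphi_1,\dots,\varphi_N)$ of $K$ with $\Delta_0\varphi_j\in\mathcal D$.

On a slightly larger population $K''$ surrounding $K$, the function $\Delta_0$ is still positive and $\varphi$ is still an embedding. Let $(F_0,\mathcal E)$ be a cell from Lemma 4.3(i), on a population surrounding $K''$, with $\mathcal E$ spanned by $\Delta_0$ and the $\Delta_0\varphi_j$.

Define two target functions on $K''$ by $\psi_0\triangleq1$ and $\psi_1(i,x)\triangleq x+k_i$, choosing the constants $k_i$ so that different types have disjoint ranges. Let $\Psi_j$ be a primitive of $\psi_j$. Since $\varphi$ is an embedding, $\Psi_j/(a\Delta_0^2)$ is a smooth function of $\varphi$, and so can be approximated in $C^2(K'')$ by polynomials in $\varphi$. Every polynomial is a linear combination of powers of linear forms. Hence there are vectors $\zeta_1,\dots,\zeta_n$ and smooth functions $g_{jl}$ such that

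$$\Bigl(a\Delta_0^2\sum_{l=1}^ng_{jl}(\zeta_l^\top\varphi)\Bigr)' \tag{4.3}$$

is as close as we please to $\psi_j$ in $C^1(K'')$, $j=0,1$. Choose $L>\max_l\max_{K''}|\zeta_l^\top\varphi|$ and cut off the $g_{jl}$, without changing (4.3), so that they are supported in $(-L,L)$. Then

$$g_{jl}(s)=\frac12\int_{-L}^L\bigl((s-u)^+\bigr)^2g_{jl}'''(u)\,du. \tag{4.4}$$

For $|u|\le L$, put $\Delta_{l,u}\triangleq\Delta_0(\zeta_l^\top\varphi-u)\in\mathcal E$ and $G_l(u)\triangleq N_\varepsilon(\Delta_{l,u})$. These functions are Lipschitz in $u$ and vanish at $u=L$. For smooth $m$,

$$\varepsilon^{-2}\int_{-L}^LG_l(u)m(u)\,du=\int_{-L}^{\zeta_l^\top\varphi}\Delta_{l,u}\,e(\varepsilon,\Delta_{l,u},\cdot)\,m(u)\,du \tag{4.5}$$

is smooth in $(\varepsilon,x)$, up to and including $\varepsilon=0$. By (4.1), $\Delta^+e(0,\Delta,\cdot)=\frac12(a(\Delta^+)^2)'$. It follows from (4.4) that

$$\bar\psi_j\triangleq\varepsilon^{-2}\sum_l\int_{-L}^LG_l(u)g_{jl}'''(u)\,du$$

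converges in $C^1(K'')$ to (4.3) as $\varepsilon\downarrow0$. We can therefore arrange that $\bar\psi_0>0$ and that $z\triangleq\bar\psi_1/\bar\psi_0$ is one-to-one with $z'>0$.

Let $c\triangleq1/(4Ln)$ and $F_1\triangleq F_0+c\sum_l\int G_l(u)\,du$. By (4.5), $F_1$ is smooth, and $F_1'<0$ for small $\varepsilon$. Fix such an $\varepsilon$. For small $s_0,s_1$, the densities

$$m_l=c+\varepsilon^{-2}(s_0g_{0l}'''+s_1g_{1l}''')$$

lie between $c/2$ and $2c$. By Lemma 3.3, the family $F_1+s_0\bar\psi_0+s_1\bar\psi_1$ is attainable on $K''$. This is the required cell. □

4.3. *Superposition of kinks.* A second layer of switches gives exact representations instead of approximations.

LEMMA 4.5. *Let $S\subset(-L,L)$ be a finite union of disjoint nondegenerate compact intervals, and let $j\ge1$. Let $A$ be smooth on $[-L,L]\times S$, with $A(s,s)>0$ on $S$. There is a bounded linear map $\psi\mapsto m_\psi$ from $C^{j+1}(S)$ to $C[-L,L]$ such that*

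$$\int_{-L}^s(s-u)^jA(u,s)m_\psi(u)\,du=\psi(s),\qquad\forall s\in S. \tag{4.6}$$

PROOF. Extend $A$ smoothly to $[-L,L]^2$. By interpolating with the constant $1$ away from $S$, we may keep it positive on the diagonal. Extend $\psi$, by a bounded linear operator, to a $C^{j+1}$ function vanishing near $-L$. Both sides of (4.6) and their first $j$ derivatives vanish at $-L$. Hence (4.6) holds on $[-L,L]$ if

$$j!\,A(s,s)m(s)+\int_{-L}^s\partial_s^{\,j+1}\left[(s-u)^jA(u,s)\right]m(u)\,du=\psi^{(j+1)}(s).$$

This is a Volterra equation of the second kind with a continuous kernel. Its Neumann series converges and defines a bounded solution operator. □

Consider a monotone cell on a population surrounding $K'$, and take $L>\max|z|$. For $|u|\le L$, define on $K'$

$$G_\pm(u)\triangleq N_\varepsilon\bigl(\pm\Delta_0(z-u)\bigr)=\bigl(\pm(z-u)\bigr)^+A_\pm(u,\cdot). \tag{4.7}$$

Here $A_\pm(u,x)=\varepsilon^2\Delta_0(x)\,e(\varepsilon,\pm\Delta_0(z-u),x)$ is smooth. By (4.1), $\varepsilon^{-2}A_\pm(z(x),x)\to\pm(a\Delta_0^2z')(x)$ uniformly. So for small $\varepsilon$,

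$$A_+(z(x),x)>0>A_-(z(x),x),\qquad\forall x\in K'. \tag{4.8}$$

Also $G_+(L)=G_-(-L)=0$, so both families may be used in Lemma 3.3. Applying Lemma 4.5 with $j=1$ in the variable $s=z(x)$, we obtain a bounded linear map $\psi\mapsto m_\psi$ such that

$$\int_{-L}^LG_+(u)m_\psi(u)\,du=\psi,\qquad\forall\psi\in C^2(K'). \tag{4.9}$$

PROPOSITION 4.6. *If no two distinct members of the regular population $K$ are equivalent, there are a regular $K'$ surrounding $K$, a function $F_*\in C^\infty(K')$ and $\delta>0$ such that the family*

$$\{F\in C^2(K'):\ \|F-F_*\|_{C^2}\le\delta\} \tag{4.10}$$

*is attainable on $K'$.*

PROOF. Take the monotone cell of Lemma 4.4, with center $F_1$ on $K''$. Choose $K'$ which surrounds $K$ and is surrounded by $K''$. Put $c\triangleq1/(4L)$ and $F_*\triangleq F_1+c\int G_+(u)\,du$, which is smooth by (4.7). Choose $\delta$ so that $\|\psi\|_{C^2}\le\delta$ implies $|m_\psi|\le c/2$. By (4.9), Lemma 3.3 with density $c+m_\psi$ attains $F_*+\psi$. □

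**5. Markets with prescribed optimal portfolios.** We now place one more period in front of the markets just constructed. The investors follow prescribed rules during this period, and the continuation is chosen so that they were right to do so.

5.1. *General utility functions.*

REALIZATION THEOREM 5.1. *For a regular population $K$, the following are equivalent.*

(a) *No two distinct members of $K$ are equivalent.*

(b) *There is an open ball in $C^2(K)$, every element of which is the restriction of $V'$ to $K$ for some market.*

(c) *Let $\mathcal M$ be any market. For each type, let $p,q:[0,T]\times(0,\infty)\to[0,\infty)^d$ be any $C^\infty$ functions with $p^\top q=0$. Then there are a stopping time $\tau>0$ and a market agreeing with $\mathcal M$ on $[0,\tau)$ in which, for every investor $x\in K$, the optimal portfolio and an optimal dual control for $y=V'(x)$ exist and satisfy*

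$$\pi(t)=p(t,X(t)),\qquad\tilde\pi(t)=q(t,X(t)),\qquad0\le t<\tau. \tag{5.1}$$

PROOF. Suppose that (a) fails, so that $U_i(\lambda x)=kU_j(\lambda\bar x)+k_1$ for two distinct members of $K$. Admissible portfolios scale with initial wealth. Hence in every market $V_i(\lambda x)=kV_j(\lambda\bar x)+k_1$. The resulting linear relation $xV_i'(x)=k\bar xV_j'(\bar x)$ rules out (b). By uniqueness, the optimal portfolios of the two investors satisfy $\pi/x=\bar\pi/\bar x$. Letting $t\downarrow0$ in (5.1) gives $p_i(0,x)/x=p_j(0,\bar x)/\bar x$, which rules out (c).

Now assume (a), and take $K'$, $F_*$, $\delta$ from Proposition 4.6. Lemma 2.4 and a bounded extension operator from $C^2(K)$ to $C^2(K')$ give (b).

To prove (c), cut off $p$ and $q$ outside $K'$, so that they are smooth and compactly supported in $x\in\mathbb R$. Extend $F_*$ smoothly to $\mathbb R$ for each type. In the market $\mathcal M$, let $X(t,x)$ solve (2.1) with $\pi=p(t,X)$. Let $e^{\ell(t,x)}$ solve (2.2) with $y=1$ and $\tilde\pi=q(t,X(t,x))$.

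The pair $(X,\ell)$ solves a stochastic differential equation whose coefficients are adapted, are bounded at the origin, and have uniformly bounded spatial derivatives of each positive order. Such an equation generates a flow of smooth diffeomorphisms whose spatial derivatives are jointly continuous in time and space [Kunita (1990), Theorem 4.6.5]. The same applies to the equation for $X$ alone. Let $\Xi(t,\cdot)$ be the inverse of $X(t,\cdot)$, and define

$$\widehat F(t)\triangleq\bigl(F_*e^{\ell(t,\cdot)}\bigr)\circ\Xi(t,\cdot)\quad\text{on }K'. \tag{5.2}$$

This is a continuous adapted $C^2(K')$-valued process with $\widehat F(0)=F_*$. Let $h_0$ be the margin by which $K'$ surrounds $K$, and put

$$\tau\triangleq t_1\wedge\inf\Bigl\{t:\ \|\widehat F(t)-F_*\|_{C^2}\ge\delta\ \text{ or }\ \max_{x\in K}|X(t,x)-x|\ge h_0\Bigr\}.$$

Then $\tau>0$ almost surely. For $x\in K$ and $t\le\tau$, we have $X(t,x)\in K'$, and the deflator $Y(t)=F_*(x)e^{\ell(t,x)}$ equals $\widehat F(t)(X(t,x))$. Since $\widehat F(t)$ belongs to (4.10), both $X$ and $Y$ are bounded above and away from zero.

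Use $\mathcal M$ until $\tau$. On $[\tau,t_1)$ let $\sigma$ be the identity and set $r$, $\theta$, $\pi$, $\tilde\pi$ to zero, so that $X$ and $Y$ are constant. Then (3.1) holds on $K'$ for the family (4.10), with $\alpha=\widehat F(\tau)$. Concatenation gives one market and, in it, a certificate for every $(x,F_*(x))$, $x\in K$. To identify $F_*(x)$ with $V'(x)$ also at the endpoints, carry out the argument with $K$ slightly enlarged within $K'$. Lemma 2.4 now gives (c). □

For example, $\mathcal M$ may have constant coefficients and a positive risk premium. Under (a), the initial demand for a stock may then fall with wealth, oscillate, or be larger for the more risk-averse of two types. The set of investors who initially hold none of a given stock can be any closed subset of $K$, since every closed set is the zero set of a nonnegative smooth function.

5.2. *Power utility functions.* All investors with the same power utility are equivalent. What remains to be determined is the dependence of the portfolio weights on risk aversion.

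THEOREM 5.2. *Let $\Gamma\subset(0,\infty)$ be a nondegenerate compact interval not containing $1$, and let $U_\gamma(x)=x^{1-\gamma}/(1-\gamma)$. Let $\mathcal M$ be any market, and let $p,q:\Gamma\to[0,\infty)^d$ be $C^3$ functions with $p^\top q=0$. There are a stopping time $\tau>0$ and a market agreeing with $\mathcal M$ on $[0,\tau)$ in which, for all $\gamma\in\Gamma$ and $x>0$, the optimal portfolio and an optimal dual control exist and satisfy*

$$\pi(t)=p(\gamma)X(t),\qquad\tilde\pi(t)=q(\gamma),\qquad0\le t<\tau.$$

PROOF. Call a family of functions $f(\gamma)$ attainable if the functions $f(\gamma)x^{-\gamma}$ are attainable on $\Gamma\times\{1\}$. By scaling, they are then attainable on every population.

Now $D_\lambda$ corresponds to $\lambda^{1-\gamma}-1$. For fixed $\lambda>1$ this function does not vanish on $\Gamma$, and $D_{\lambda^2}/D_\lambda=\lambda^{1-\gamma}+1$ has a nonvanishing derivative in $\gamma$. Use densities concentrated near $\lambda$ and $\lambda^2$ in Lemmas 3.2 and 3.3, as in Lemma 4.3(i). We obtain smooth functions $f_0>0$, $\Delta_0>0$ and $z$ on $\Gamma$, with $dz/d\gamma>0$, such that the family $f_0+\Delta$ is attainable for small $\Delta$ in the span of $\Delta_0$ and $\Delta_0z$.

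Apply Lemma 3.4 to $f_\pm=f_0\pm\Delta$, with

$$h=x\left(\frac{f_+^{1/\gamma}-f_-^{1/\gamma}}{f_+^{1/\gamma}+f_-^{1/\gamma}}\right)^+.$$

The result is $f_0$ where $\Delta\le0$. Where $\Delta>0$, it is

$$\left(\frac{f_+^{1/\gamma}+f_-^{1/\gamma}}2\right)^\gamma=f_0+\Delta^2\left[\frac{1-\gamma}{2\gamma f_0}+O(\Delta^2)\right],$$

and the bracket is smooth in $(\Delta,\gamma)$. Take $\Delta=\varepsilon\Delta_0(z-u)$, $|u|\le L$, with $L>\max|z|$ and $\varepsilon$ small. We get an attainable family

$$f_0+\bigl((z-u)^+\bigr)^2A(u,\gamma),$$

where $A$ is smooth and has the constant sign of $1-\gamma$. Lemma 4.5 with $j=2$ and Lemma 3.3 show, exactly as in Proposition 4.6, that a closed ball in $C^3(\Gamma)$, with center $f_*$ say, is attainable.

In $\mathcal M$, let $X(t,\gamma)$ and $e^{\ell(t,\gamma)}$ solve (2.1) and (2.2) with $x=y=1$, $\pi=p(\gamma)X$ and $\tilde\pi=q(\gamma)$. Both $\log X$ and $\ell$ are polynomials in $p(\gamma),q(\gamma)$ with continuous adapted coefficients. Hence $\hat f(t)\triangleq f_*e^\ell X^\gamma$ is a continuous adapted $C^3(\Gamma)$-valued process starting at $f_*$. The deflator $Y=f_*e^\ell$ equals $\hat fX^{-\gamma}$.

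Let $\tau$ be the first time at which $\hat f$ reaches the boundary of the ball, or $\max_\gamma|\log X|=1$, or $t=t_1$. Conclude as in Theorem 5.1, and scale to pass from $x=1$ to any $x>0$. □

REMARK 5.3. Large coefficients are not needed. In Theorem 5.2, and in Theorem 5.1(c) when the utility functions are real analytic, one can have $0\le r\le\eta$ and $\|\theta\|\le\eta$ after $\tau$, for any given $\eta>0$.

Indeed, by analyticity, a continuous linear functional on $C^1(K)$ which annihilates $D_\lambda$ for $\lambda\in\Lambda=[1,1+s]$ annihilates it for all $\lambda$. By the Hahn–Banach theorem, the functions $\Delta_0$ and $\varphi$ of Lemma 4.4 can then be built from densities supported in $\Lambda$. In Theorem 5.2, take $\lambda$ close to $1$. With $m_0=1/(2s)$, the interest rate and the constant (3.4) for the mixture over $\lambda$ are $O(s)$. In each later mixture, $c$ is fixed before $\varepsilon$ is chosen, and the Lipschitz constant $k$ is $O(\varepsilon^2)$.

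**6. Local form of the value function.** Theorem 5.1 shows that $V'$ ranges over an open set, but does not locate that set. We now determine which germs occur. Fix one utility function $U$, and put $\underline R\triangleq\inf R$ and $\overline R\triangleq\sup R\le\infty$.

The following bounds were proved for unconstrained markets by Kramkov and Sîrbu (2006). We include a direct proof for our setting.

PROPOSITION 6.1. *In every market, $x^{\underline R}V'(x+)$ is nonincreasing and, if $\overline R<\infty$, $x^{\overline R}V'(x+)$ is nondecreasing. In particular, if $V$ is $C^2$ near $x$ and $V'(x)>0$, then*

$$\underline R\le-\frac{xV''(x)}{V'(x)}\le\overline R. \tag{6.1}$$

PROOF. Let $u_\gamma$ be a primitive of $x^{-\gamma}$, $\gamma\ge0$, and define the mean

$$M_\gamma(x_1,x_2)\triangleq u_\gamma^{-1}\bigl(\tfrac12u_\gamma(x_1)+\tfrac12u_\gamma(x_2)\bigr).$$

It is increasing, concave and homogeneous of degree one. The function $U\circ u_\gamma^{-1}$ is concave for $\gamma=\underline R$ and convex for $\gamma=\overline R$. We must prove the same of $V$. By continuity, it suffices to consider midpoints.

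For $\gamma=\overline R$ and any terminal wealth $\xi$ obtainable from unit capital,

$$U\bigl(M_\gamma(x_1,x_2)\xi\bigr)\le\tfrac12U(x_1\xi)+\tfrac12U(x_2\xi).$$

Taking expectations and suprema gives $V(M_\gamma(x_1,x_2))\le\frac12V(x_1)+\frac12V(x_2)$.

For $\gamma=\underline R$, let $(c_1,c_2)$ be the gradient of $M_\gamma$ at $(x_1,x_2)$. Then $c_1,c_2>0$ and $c_1x_1+c_2x_2=M_\gamma(x_1,x_2)$. If $\xi_1,\xi_2$ are obtainable from $x_1,x_2$, then

$$\tfrac12U(\xi_1)+\tfrac12U(\xi_2)\le U(M_\gamma(\xi_1,\xi_2))\le U(c_1\xi_1+c_2\xi_2).$$

The last payoff is obtainable from $M_\gamma(x_1,x_2)$ without short sales. This gives the reverse midpoint inequality. □

LOCAL REALIZATION THEOREM 6.2. *Let $x_0>0$, and let $v$ be a $C^3$ function near $x_0$ with $v'(x_0)>0$ and*

$$\underline R<-\frac{x_0v''(x_0)}{v'(x_0)}<\overline R. \tag{6.2}$$

*Then there are a market with one stock and constants $k_1>0$, $k_2\in\mathbb R$ such that $V=k_1v+k_2$ in a neighborhood of $x_0$.*

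PROOF. We first match the risk aversion at $x_0$. By (6.2), $U$ is not a power function. Lemma 4.3 provides $\Delta_0$ and $\Delta_0z$ in $\mathcal D$ with $\Delta_0>0$ and $z'>0$ near $x_0$. Let $\mathcal E$ be their span. Choose $\Lambda$ as in Lemma 4.3(i), so large that $R(\lambda x_0)$, $\lambda\in\Lambda$, takes values on both sides of the middle term of (6.2).

The ratio $-x_0F_0'(x_0)/F_0(x_0)$ is continuous on the convex set of densities $m_0$ allowed in that lemma. It approaches $R(\lambda x_0)$ as $m_0$ approaches the unit mass at $\lambda$. So for some $m_0$ it equals the middle term of (6.2). After multiplying $v$ by a positive constant, we have

$$F_0(x_0)=v'(x_0),\qquad F_0'(x_0)=v''(x_0).$$

The cell $(F_0,\mathcal E)$ is monotone near $x_0$. On a small interval $K'$ with $x_0$ in its interior, we therefore have (4.7)–(4.9).

Next we construct a ball whose center has the same value and slope at $x_0$. Put $c\triangleq1/(16L)$ and $B\triangleq c\int(G_++G_-)\,du$. This function is smooth and is $O(\varepsilon^2)$ in $C^1(K')$. Since $z'(x_0)\ne0$, there is a unique $\Delta_*\in\mathcal E$ with the same value and derivative at $x_0$ as $-B$, and $\Delta_*=O(\varepsilon^2)$. Fix $\varepsilon$ so small that the family $F_0+8u\Delta_*$, $0\le u\le1$, is attainable. Then $F_*\triangleq F_0+B+\Delta_*$ agrees with $v'$ to first order at $x_0$.

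Choose $\delta$ so that $\|\psi\|_{C^2}\le\delta$ implies $|m_\psi|\le c/2$. Apply Lemma 3.3 to $G_+$, $G_-$ and $8u\Delta_*$, with densities $c+m_\psi$, $c$ and $\frac14$. To one of the first two densities add a continuous function $n\ge0$ with $\int n\,du\le\frac14$. The total mass is less than one. Thus each function

$$F_*+\chi+\psi,\qquad\chi\triangleq\int G_\pm(u)n(u)\,du,\qquad\|\psi\|_{C^2}\le\delta, \tag{6.3}$$

is attainable on $K'$. The radius $\delta$ does not depend on $n$.

Finally we use $n$ to match the third derivative of $v$. Differentiation in (4.7) shows that $\chi\in C^2(K')$, that $\chi(x_0)$ and $\chi'(x_0)$ are $O(\int n\,du)$, and that

$$\chi''(x_0)=z'(x_0)^2A_\pm(z(x_0),x_0)\,n(z(x_0))+O\Bigl(\int n\,du\Bigr).$$

By (4.8), we can choose the sign and the value $n(z(x_0))\ge0$ so that the first term on the right equals $v'''(x_0)-F_*''(x_0)$. Keeping this value, make $\int n\,du$ small. Then $\psi_0\triangleq v'-F_*-\chi$ and its first two derivatives are as small as we please at $x_0$.

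Restrict $\psi_0$ to a sufficiently small interval around $x_0$, and extend it to a $C^2$ function $\psi$ on $K'$ whose second derivative is constant on each side. Then $\|\psi\|_{C^2}\le\delta$, and the function (6.3) equals $v'$ near $x_0$. By Lemma 2.4, $V'=v'$ there. □

COROLLARY 6.3. *Let $U$ be a utility function which is not a power function, and let $x_0>0$. For every integer $n\ge3$, the ratios $V^{(j)}(x_0)/V'(x_0)$, $3\le j\le n$, take any prescribed real values in some market. There is also a market in which $V$ is not twice differentiable at $x_0$.*

PROOF. For the first assertion, apply Theorem 6.2 to a polynomial. For the second, use the function $F_0+G_+(z(x_0))$ from the preceding proof. It is attainable by Lemma 4.2, and by (4.7) and (4.8) its one-sided derivatives at $x_0$ differ. □

REMARK 6.4. Both conclusions are due to the prohibition. Without it, the inverse of $V'$ is $y\mapsto E[H\,I(yH)]$, where $I$ is the inverse of $U'$ and $H$ is the state price density. Convexity of $U'$ (prudence) therefore passes to $V'$. Moreover, $V''$ exists when $0<\underline R\le\overline R<\infty$ [Kramkov and Sîrbu (2006)]. Under the prohibition, Corollary 6.3 allows $V'''(x_0)<0$, which violates both prudence and decreasing absolute risk aversion. We have not determined which germs occur when equality holds in (6.1), nor the full set of value functions on a prescribed interval.
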